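# Two Constant Step-Sizes Can Replace Momentum in Distributed Optimization over an Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm UGNH adds nonidentical step-sizes and two momentum terms to Jakovetić's unified primal-dual method. We show that the step-sizes can provide the acceleration without the momentum. Assume that every local function is smooth and strongly convex with condition number $\kappa$, and that the weight matrix satisfies $P\succeq I/2$ and has spectral gap $\delta$. On every connected network, giving one suitable agent a slightly larger constant step-size and tuning the matrix $K$ of the method yields convergence in $O(\sqrt\kappa)$ iterations per digit, with a network-dependent constant. On regular bipartite networks with suitable weights, two constant step-sizes give $O(\sqrt{\kappa/\delta}+1/\delta)$ iterations per digit. This is the optimal order when $\kappa\delta\ge1$. The same bound holds on every connected network if a bounded number of communication rounds per iteration is allowed. In contrast, identical step-sizes, or a positive semidefinite $K$ commuting with $P$, require $\Omega(\kappa)$ iterations per digit for large $\kappa$. The rates are asymptotic in time, and the tunings use global problem constants.

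**Keywords:** distributed convex optimization; accelerated method; nonidentical step-sizes; undirected network; linear convergence

## 1. Introduction

In distributed optimization, agents minimize the average of their private functions by exchanging messages with their neighbors. The simplest exact methods store two vectors per agent, and their iteration count is proportional to the condition number $\kappa$. Accelerated methods reduce this to $\sqrt\kappa$ by storing momentum variables. This article shows that the additional variables can be avoided.

**Literature Review:** EXTRA [2] and gradient tracking [3,4] converge linearly with a constant step-size. Jakovetić [5] unified them in a method, called UG, with a free symmetric matrix $K$. Nonidentical step-sizes were analyzed in [6–9]. These works treat the differences between step-sizes as a perturbation and show that linear convergence survives it. Lü, Xiong, Zhou and Guan [1] added such step-sizes to UG, together with Nesterov and Heavy-ball momentum. They proved linear convergence of the resulting algorithm UGNH for small momentum coefficients.

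For identical agents, linear dependence on $\kappa$ is intrinsic to the simplest methods. The exact rates of gradient tracking in [10] exhibit it. More generally, by the canonical form in [11], every linear time-invariant one-round method with two states per agent and identical parameters acts as gradient descent in the consensus direction. Chen, Wang and Wang [12] found that step-sizes matched to unequal local smoothness constants can outperform centralized gradient descent. Here all agents have the same constants, so that source of gain is absent.

The optimal communication complexity, of order $\sqrt{\kappa/\delta}$ per digit, was identified in [13]. It was attained with gradient oracles and momentum in [14]. Without momentum, step-sizes that vary *in time* accelerate gradient descent to about $\kappa^{0.786}$ [15], and this exponent is essentially optimal for predetermined schedules [16].

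**Motivations:** In [1], momentum is meant to provide speed, and nonidentical step-sizes are meant to provide flexibility. We ask whether the momentum is needed at all: can step-sizes that are constant in time, and differ only *between agents*, accelerate UGNH when all its momentum coefficients are zero? To our knowledge, no $O(\sqrt\kappa)$ guarantee has been published for UG, or for another gradient method with constant parameters and two stored vectors per agent on general networks.

**Statement of Contributions:** Assume that each local function is smooth and strongly convex and that $P\succeq I/2$. Let $\tau$ be the worst-case time constant of UGNH with zero momentum and constant step-sizes.

- On every connected network, $\tau=O(\sqrt\kappa)$ can be achieved with all step-sizes equal except one. The exceptional step-size may be arbitrarily close to the others. The constant depends on this difference and on the network (Theorem 1).
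- For the bipartite weight matrices of Section 3.3, two step-size values give $\tau=O(\sqrt{\kappa/\delta}+1/\delta)$ with an absolute constant. This equals the bound of the single-loop momentum method in [14], and has the order of the lower bound in [13] when $\kappa\delta\ge1$. Every connected network can simulate such a matrix in a bounded number of rounds (Theorem 2).
- If the step-sizes are identical, or if $K\succeq0$ commutes with $P$, then $\tau=\Omega(\kappa)$ for large $\kappa$ (Theorem 3). This covers the choices of $K$ proposed in [1,5,8].

The proofs use weighted Zames–Falb multipliers [17–19]. The main step is to give each agent its own multiplier, chosen so that the leading interaction between consensus and disagreement cancels.

**Organization:** Section 2 states the problem and assumptions. Section 3 presents two tunings, and Section 4 analyzes them. Section 5 gives an explicit example, and Section 6 concludes.

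**Basic Notation:** We write $o=1_n/\sqrt n$ and $\Pi=I-oo^T$, and $e_i$ is the $i$th unit vector. Norms are Euclidean or spectral. For a matrix $X$, the conjugate transpose is $X^*$, the pseudoinverse is $X^\dagger$, and $X_y=y^*Xy$. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to absolute constants.

## 2. Preliminaries

### 2.1. Problem Formulation

A network of $n\ge2$ agents solves

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

We stack the local variables into $x$ and the local gradients into $\nabla F(x)$. The vector $x^\star$ consists of $n$ copies of the minimizer. Matrices of size $n$ act on each of the $d$ coordinates separately.

The *time constant* $\tau$ of an algorithm is the infimum of all $T>0$ such that $\|x^t-x^\star\|=O(e^{-t/T})$ for all admissible functions and starting points. Up to a factor $\ln10$, it is the asymptotic worst-case number of iterations per digit.

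### 2.2. Assumptions

**Assumption 1.** *The weight matrix $P$ is symmetric, $P1_n=1_n$, and $p_{ij}=0$ for distinct agents that are not neighbors. The eigenvalues of $L=I-P$ satisfy $0=\lambda_1<\delta=\lambda_2\le\dots\le\lambda_n\le1/2$.*

**Assumption 2.** *Each $f_i$ is $\mu$-strongly convex and has a $\psi$-Lipschitz gradient, where $\kappa=\psi/\mu>1$.*

**Remark 1.** Any symmetric doubly stochastic weight matrix of a connected network satisfies Assumption 1 after being replaced by $(3I+P)/4$. Unlike [1], we require strong convexity at every agent. We also use the quantity

$$H=n\max_iL^\dagger_{ii},\qquad 1/\delta\le H\le n/\delta .$$

## 3. Algorithm Development

### 3.1. Related Algorithms

With zero momentum and constant step-sizes $\Gamma=\operatorname{diag}(\alpha_i)\succ0$, the matrix form of UGNH [1, (16)–(18)] becomes

$$x^{t+1}=Px^t-\Gamma\big(\nabla F(x^t)+z^t\big),\qquad z^{t+1}=z^t-L\big(\nabla F(x^t)+z^t-Kx^t\big).\tag{2}$$

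Here $z^0=0$, and $K$ is symmetric with $1_n$ as an eigenvector. For $\Gamma=\alpha I$ this is UG, in which $K=0$ gives gradient tracking and $K=P/\alpha$ gives EXTRA. We separate out a scale $\alpha>0$ by writing

$$\Gamma=\alpha M^{-1},\qquad K=\hat K/\alpha .$$

### 3.2. Acceleration without Momentum

Since $1_n^Tz^t=0$, the first equation of (2) gives

$$1_n^TM(x^{t+1}-x^t)=-\alpha1_n^T\nabla F(x^t)-(LM1_n)^Tx^t .$$

For identical step-sizes the last term vanishes, and the average takes a plain gradient step. Otherwise, disagreement between agents moves the weighted average. We choose $K$ so that one disagreement mode decays very slowly. That mode accumulates past gradients and acts as a velocity.

### 3.3. The Proposed Tunings

Below, $c_1,c_2,c_3$ are small positive absolute constants. They are fixed separately for the two tunings in Lemmas 4 and 5.

**Tuning A (one exceptional agent).** Number the agents so that $H=nL^\dagger_{11}$. For $0<s\le c_1$, set

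$$\alpha=\frac{c_2\delta}{\psi},\qquad c=c_3\min\Big\{\frac{s^2}H,\ s\sqrt{\frac{\delta}{\kappa H}}\Big\},\qquad \hat K=-(1-s)L .$$

Take $\alpha_2=\dots=\alpha_n=\alpha$ and $\alpha_1=\Phi\alpha$, where

$$\frac1{\Phi-1}=(1-s)\,e_1^TL^2(c^2I-2cL+sL^2)^{-1}e_1 .\tag{3}$$

**Tuning B (two sides).** Call $P$ *bipartite* if $P=(3I+W)/4$ and $\Sigma W\Sigma=-W$ for a diagonal matrix $\Sigma$ of signs. For example, $W$ can be the normalized adjacency matrix of a connected regular bipartite graph. Set

$$\varepsilon=c_1\sqrt\delta,\qquad \alpha=\frac{c_2}\psi,\qquad c=c_3\min\{\delta,\sqrt{\delta/\kappa}\},\qquad \xi=\frac{1-(1-\varepsilon^2)(1-2c)^2}2,$$

$$M=I-\varepsilon\Sigma,\qquad \hat K=\xi I+W/2 .$$

The two step-sizes are $\alpha/(1\pm\varepsilon)$.

In both tunings $K$ is a linear combination of $I$ and $P$. An iteration therefore costs one local gradient and two multiplications by $P$.

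## 4. Convergence Analysis

Put $\ell=\alpha\psi$, $\nu=\alpha\mu$, and

$$\tilde x=x-x^\star,\qquad \tilde z=\alpha\big(z+\nabla F(x^\star)\big),\qquad g=\alpha\big(\nabla F(x)-\nabla F(x^\star)\big).$$

Then (2) becomes

$$\tilde x^{t+1}=P\tilde x^t-M^{-1}(g^t+\tilde z^t),\qquad \tilde z^{t+1}=\tilde z^t-L(g^t+\tilde z^t-\hat K\tilde x^t),\qquad o^T\tilde z^t=0.\tag{4}$$

For $\zeta\in\mathbb C$ we always write $q=\zeta-1$ and $\eta=1-|\zeta|^2$. Define

$$Z=qI+L,\qquad Q(q)=ZMZ+L\hat K,\qquad G=qQ(q)^{-1}.$$

For $0<\eta<1$ we have

$$2\operatorname{Re}q=-\eta-|q|^2,\qquad q+\eta=-\zeta\bar q,\qquad \eta/2\le|q|\le2.\tag{5}$$

### 4.1. Supporting Lemmas

For $\nu'>0$, the *linear loop with gain $\nu'$* is (4) with $g^t=\nu'\tilde x^t$.

**Lemma 1.** *For $\zeta\ne1$, the solutions $\zeta^t(\tilde x,\tilde z,g)$ of (4) correspond one-to-one to the pairs with $Q(q)\tilde x=-qg$. In particular, $\zeta$ is an eigenvalue of the linear loop with gain $\nu'$ exactly when $Q(q)+q\nu'I$ is singular. If $\ker Q(0)=\operatorname{span}(o)$, then $1$ is not an eigenvalue.*

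**Proof of Lemma 1.** The equations read $g+\tilde z=-MZ\tilde x$ and $Z(g+\tilde z)=qg+L\hat K\tilde x$. For $q\ne0$ the second one implies $o^T\tilde z=0$, and eliminating $\tilde z$ proves the first claims. For $q=0$ we get $\tilde x\in\operatorname{span}(o)$ and $\tilde z=-\nu'\tilde x$. Since $o^T\tilde z=0$, both vanish. □

The next lemma is the weighted Zames–Falb criterion [17–19], with one multiplier per agent. We include its proof for completeness. Given numbers $\vartheta_i$, put

$$\Lambda=\operatorname{diag}\Big(\frac{q+\eta}{1+\vartheta_iq}\Big),\qquad u=-(G+I/\ell)g,\qquad \mathcal J_{\nu'}(g)=-\operatorname{Re}g^*\Lambda u+\nu'\operatorname{Re}u^*\Lambda u .$$

**Lemma 2.** *Let $0<\eta<1$, $\varrho=\sqrt{1-\eta}$ and $1\le\vartheta_i<1/\eta$. Suppose that the linear loop with gain $\nu$ has spectral radius below $\varrho$. Suppose also that, on $|\zeta|=\varrho$, the matrix $Q$ is invertible and $\mathcal J_\nu(g)>0$ for all $g\ne0$. Then*

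$$\|\tilde x^t\|\le C'\varrho^t\|(\tilde x^0,\tilde z^0)\|,$$

*where $C'$ depends only on $P,\Gamma,K,\mu,\psi$ and $\eta$.*

**Proof of Lemma 2.** Put $\hat g^t=g^t-\nu\tilde x^t$ and $u^t=\tilde x^t-g^t/\ell$, with both equal to zero for $t<0$. Fix an agent and omit its index. The map $\tilde x\mapsto\hat g$ is the gradient of a convex $(\ell-\nu)$-smooth function $\hat f$ with minimum $\hat f(0)=0$. Define

$$V^t=(1-\nu/\ell)\Big(\hat f(\tilde x^t)-\frac{\|\hat g^t\|^2}{2(\ell-\nu)}\Big),$$

with $V^t=0$ for $t<0$. By [20, Theorem 2.1.5],

$$\hat f(y)\ge\hat f(x)+\langle\nabla\hat f(x),y-x\rangle+\frac{\|\nabla\hat f(y)-\nabla\hat f(x)\|^2}{2(\ell-\nu)} .$$

This gives $V^t\ge0$ and $\langle\hat g^t,u^t-u^{t'}\rangle\ge V^t-V^{t'}$ for all $t,t'$.

For $j\ge1$ let $k_j=(1/\vartheta-\eta)(1-1/\vartheta)^{j-1}\ge0$. Then $\sum k_j\le\sum k_j\varrho^{-2j}=1$, so for every $T$,

$$\sum_{t\le T}\varrho^{-2t}\Big\langle\hat g^t,u^t-\sum_jk_ju^{t-j}\Big\rangle\ge\sum_{t\le T}\varrho^{-2t}\Big(V^t-\sum_jk_jV^{t-j}\Big)\ge0.\tag{6}$$

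The filter in (6) has symbol $1-\sum k_j\zeta^{-j}=\vartheta_i\Lambda_{ii}$.

Now view (4) as the linear loop with gain $\nu$, input $\hat g$ and output $u$. On $|\zeta|=\varrho$, its frequency response satisfies $\hat g=(1-\nu/\ell)g-\nu u$, and $\operatorname{Re}\Lambda_{ii}\ge0$. Hence, by compactness,

$$\operatorname{Re}\hat g^*\Lambda u\le-(1-\nu/\ell)\mathcal J_\nu(g)\le-c'\|\hat g\|^2$$

for some $c'>0$.

Set the input to zero after time $T$, and let $S_T^2=\sum_{t\le T}\varrho^{-2t}\|\hat g^t\|^2$. Divide (6) by $\vartheta_i$, sum over the agents, and apply Parseval's identity on $|\zeta|=\varrho$. This gives

$$0\le-c'S_T^2+C''S_T\|(\tilde x^0,\tilde z^0)\| ,$$

where the last term comes from the free response. Thus $S_T\le(C''/c')\|(\tilde x^0,\tilde z^0)\|$ for all $T$. The claim follows because the loop has spectral radius below $\varrho$. □

The following lemma is the main technical result. It shows that acceleration occurs whenever $G$ has a second pole of the right form close to $q=0$.

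**Lemma 3.** *There is an absolute constant $C_0\ge256$ with the following property. Let $a\in[\frac12,2]$, $1\le B\le m$ and $c>0$, and let $R$ be a real diagonal matrix. Put $b=Ro$, $r=o+qb$ and $\eta_0=c/C_0$. Assume the following.*

*(i) $\ker Q(0)=\operatorname{span}(o)$, and $Q(q)$ is invertible whenever $\eta\le\eta_0$ and $q\ne0$.*

*(ii) $\|b\|^2\le Bm$, and for $0<\eta\le\eta_0$,*

$$G=\frac{a\,oo^T}{q}+\frac{rr^T}{mq(q+c)}+E+D,\qquad \|E\|\le B,\qquad \|\Pi E\Pi\|\le Bm|q|.\tag{7}$$

*(iii) Either $D=0$, or all of the following hold: $\|R\|^2\le Bm$; $o^TD=0$; $\|D\|\le m|q|$ when $m|q|^2\le1$; and*

$$\operatorname{Re}y^*h\ge\|y\|^2/m-3\|h\|^2\quad\text{whenever } y=D^*h .$$

*(iv) $m\ge C_0$, $\|R\|\le m/C_0$, $mc\le1/C_0$ and $mc^2\le1/(C_0B\kappa)$.*

*Then (2) with $\alpha=1/(C_0B\psi)$ has $\tau\le2C_0/c$.*

**Proof of Lemma 3.** The constants $C$ in this proof do not depend on $C_0$. Fix $\zeta$ with $0<\eta\le\eta_0$. By (5), $|q+c|^2=(1-c)|q|^2+c(c-\eta)$, so

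$$\tfrac12(|q|^2+c^2)\le|q+c|^2\le|q|^2+c^2.\tag{8}$$

*Step 1: the multipliers.* Choose

$$\vartheta=m/64,\qquad \vartheta_i=\vartheta+2R_{ii}\in[m/128,m].$$

Write $g_i=(1+\vartheta_i\bar q)h_i$, and define

$$\mathcal B[X]=\operatorname{Re}\big[(q+\eta)h^*Xg\big],\qquad \Delta^2=B(\eta+m|q|^2)\|h\|^2 .$$

By (5),

$$\operatorname{Re}(q+\eta)(1+\vartheta_i\bar q)=\frac{\eta(1-\vartheta_i\eta)}2+|q|^2\Big(\vartheta_i-\frac{1+\vartheta_i\eta}2\Big)\ge\frac\eta4+\frac{\vartheta_i|q|^2}2\ge\frac\eta4|1+\vartheta_iq|^2 .$$

Hence $\operatorname{Re}\Lambda_{ii}\ge\eta/4$ and $\mathcal B[I]\ge\Delta^2/(256B)$. Since $g^*\Lambda=(q+\eta)h^*$ and $1/\ell=C_0B$,

$$\mathcal J_{\nu'}(g)\ge\mathcal B[G]+\frac{C_0}{256}\Delta^2+\frac{\nu'\eta}4\|u\|^2.\tag{9}$$

*Step 2: the four terms of (7).* Put $h_0=o^Th$, $h_1=b^Th$ and $p=h_0+\bar qh_1$. Then

$$|qh_1|\le\Delta,\qquad \eta|h_1|^2\le m\Delta^2,\qquad h^*r=\bar p .$$

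For the first term, $o^Tg=(1+\vartheta\bar q)h_0+2\bar qh_1$. By (5),

$$\operatorname{Re}\big[(1+\eta/q)(1+\vartheta\bar q)\big]\ge\frac34-\frac{\eta^2}{2|q|^2}-\frac{\vartheta|q|^2}2 .$$

Therefore

$$\mathcal B\Big[\frac{a\,oo^T}q\Big]\ge\Big(\frac38-\frac{\eta^2}{|q|^2}\Big)|h_0|^2-4|h_0|\Delta-\Delta^2.\tag{10}$$

For the second term, expansion gives

$$r^Tg=(1+\vartheta\bar q)p+(q+\bar q)h_1+\vartheta\bar q(q-\bar q)h_1+2|q|^2b^TRh .$$

The choice of $\vartheta_i$ is what makes the coefficient of $h_1$ equal to the small quantity $q+\bar q=-\eta-|q|^2$. Thus

$$r^Tg=(1+\vartheta\bar q)p-\eta h_1+e',\qquad |e'|\le m|q|\Delta.\tag{11}$$

Let

$$k=\frac{q+\eta}{q(q+c)}=\frac{\eta/c}{q}+\frac{1-\eta/c}{q+c}.$$

By (5) and (8),

$$|k|\le\frac1{|q+c|}\le\frac{\sqrt2}{|q|},\qquad \operatorname{Re}k\ge\frac{3c}{8|q+c|^2}-\frac{\eta^2}{2c|q|^2}-2 .$$

Young's inequality gives

$$\frac{\eta|k||p||h_1|}m\le\frac{c|p|^2}{8m|q+c|^2}+\Delta^2 .$$

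Since $(2+\sqrt2\vartheta)/m\le1/32$, we obtain

$$\mathcal B\Big[\frac{rr^T}{mq(q+c)}\Big]\ge\frac{|p|^2}m\Big(\frac c{4|q+c|^2}-\frac{\eta^2}{2c|q|^2}\Big)-\frac{|p|^2}{32}-\sqrt2|p|\Delta-\Delta^2.\tag{12}$$

For the third term, $|h^*Eh|\le2B|h_0|\|h\|+Bm|q|\|h\|^2$. As $B\le m$, this gives $|\mathcal B[E]|\le2|h_0|\Delta+2\Delta^2$.

For the fourth term, suppose $D\neq0$ and put $y=D^*h$. Since $|(q+\eta)(1+\vartheta\bar q)-\vartheta|q|^2|\le2|q|$, condition (iii) gives

$$\mathcal B[D]\ge\frac{|q|^2\|y\|^2}{64}-\Delta^2-2|q|\|y\|\Delta-2|q|\|y\|\|h\| .$$

The last product is at most $2\Delta^2$ if $m|q|^2\le1$, and at most $2|q|\|y\|\Delta$ otherwise. Hence $\mathcal B[D]\ge-C\Delta^2$.

Add the four bounds and use $|p-h_0|\le\Delta$, $\eta\le2|q|$ and $mc\le1/4$. The term $\frac38|h_0|^2$ absorbs $|p|^2/32$ and the cross terms, at the cost of $C\Delta^2$. This leaves

$$\mathcal B[G]\ge\frac{|p|^2}m\Big(\frac c{4|q+c|^2}-\frac{\eta^2}{c|q|^2}\Big)-C\Delta^2.\tag{13}$$

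*Step 3: low frequencies.* If $|q|\ge c$, the bracket in (13) is nonnegative by (8). Suppose that $|q|<c$. From (7),

$$-mq(q+c)\,o^Tu=(1+q\,o^Tb)\,r^Tg+m(q+c)\big[(a+q/\ell)\,o^Tg+q\,o^TEg\big].$$

By (iv), we have $|q\,o^Tb|\le\frac12$, $|q|\le\ell$, $|o^Tg|\le C(|p|+\Delta)$ and $|q\,o^TEg|\le2\Delta$. Consequently,

$$|r^Tg|\le Cmc\,(|q|\|u\|+|p|+\Delta).$$

For large $C_0$, combining this with (11) gives

$$|p|\le C\big(mc|q|\|u\|+mc\Delta+\eta|h_1|\big).$$

Substitute this into (13), using $\eta\le2|q|$ and $\eta|h_1|^2\le m\Delta^2$. In both ranges of $|q|$ we obtain

$$\mathcal B[G]\ge-C\Delta^2-Cmc\,\eta^2\|u\|^2 .$$

By (9), a sufficiently large $C_0$ therefore ensures that

$$\mathcal J_{\nu'}(g)>0\quad\text{whenever } g\ne0,\quad 0<\eta\le\eta_0,\quad \nu'\ge C_0mc\,\eta.\tag{14}$$

*Step 4: the linear loop.* By (iv), $\nu\ge mc^2$. Thus (14) applies to $\eta=\sigma\eta_0$ and $\nu'=\sigma\nu$ for every $\sigma\in(0,1]$.

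The loop with gain $\sigma\nu$ has no eigenvalue on $|\zeta|^2=1-\sigma\eta_0$. Indeed, an eigenvector would give $g=\nu''u\ne0$ with $\nu''\ge\sigma\nu$, and hence $\mathcal J_{\sigma\nu}(g)\le0$.

By (i)–(iii), the rational matrix $G-\gamma oo^T/q$, where $\gamma=a+1/(mc)$, is bounded on $\{\eta\le\eta_0\}$. By Lemma 1, an eigenvalue in this region makes $I+\sigma\nu G$ singular. It therefore satisfies $q=-\sigma\nu\gamma(1+O(\sigma))$ as $\sigma\to0$.

Since $\nu\gamma\ge c>\eta_0$, all eigenvalues satisfy $|\zeta|^2<1-\sigma\eta_0$ for small $\sigma$. By continuity, this persists up to $\sigma=1$. Lemma 2 now applies with $\eta=\eta_0$ and gives $\tau\le2/\eta_0$. □

### 4.2. Main Results

We verify the hypotheses of Lemma 3 for each tuning, and then state the theorems.

**Lemma 4.** *Under Assumption 1, the constants in Tuning A can be chosen so that Lemma 3 applies and $\Phi-1\asymp s$.*

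**Proof of Lemma 4.** Let $v_j$, $j\ge2$, be orthonormal eigenvectors of $L$ for $\lambda_j$, and put $\pi_j=(e_1^Tv_j)^2$. Then $\sum\pi_j=1-1/n$ and $n\sum\pi_j/\lambda_j=H$. Set

$$\omega=s\delta/4,\qquad \Omega=\{|\zeta|\ge1-\omega\},\qquad t_\pm=1\pm\sqrt{1-s}.$$

We have $c\le\omega/2$, $s/2\le t_-\le s$ and $1\le t_+\le2$.

Here $M=I-\theta e_1e_1^T$ with $\theta=1-1/\Phi$, so

$$Q=Q_0-\theta Ze_1e_1^TZ,\qquad Q_0=q^2I+2qL+sL^2 .$$

The eigenvalues of $Q_0$ are $q^2$ and $Q_j(q)=(q+t_-\lambda_j)(q+t_+\lambda_j)$. The points $1-t_\pm\lambda_j$ lie in $[0,1-2\omega]$. On $\Omega$ we therefore have

$$|q+t_\pm\lambda_j|\ge t_\pm\lambda_j/2,\qquad |q+t_\pm\lambda_j|\asymp|q|+t_\pm\lambda_j.\tag{15}$$

Put $w_j=(1-s)\pi_j\lambda_j^2/Q_j(-c)\asymp\pi_j/s$. Equation (3) says that $1/(\Phi-1)=\sum w_j$, so $\Phi-1\asymp s$. It also gives

$$\frac1\theta-e_1^TZ^2Q_0^{-1}e_1=\frac{(q+c)\beta(q)}n,\qquad \beta(q)=n\sum_j\frac{w_j}{q+t_-\lambda_j}\Big(1+\frac{t_-\lambda_j-c}{q+t_+\lambda_j}\Big).$$

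On $\Omega$, each bracket is within $2s$ of $1$. Moreover, $\Omega$ lies outside the disc with diameter $[0,1-2\omega]$. Hence the numbers $q+t_-\lambda_j$ lie in a sector of angle at most $\pi/2$. For small $c_1$ it follows that

$$|\beta(q)|\asymp Y/s\ \text{ on }\Omega,\qquad Y=n\sum_j\frac{\pi_j}{|q|+s\lambda_j}.\tag{16}$$

For $|q|\le\omega$ we have $Y\asymp H/s$. Since $|q|Y$ increases with $|q|$, we have $|q|Y\gtrsim\delta H\ge1$ for $|q|\ge\omega$.

By (16), $Q$ is invertible on $\Omega$ except at $q=0$ and $q=-c$. Also $Q(0)=L(sI-\theta e_1e_1^T)L$, and $\beta(0)>0$ implies $\theta(1-1/n)<s$. Thus $Q(0)$ is positive definite on $o^\perp$. This proves (i).

The Sherman–Morrison formula gives

$$G=\frac{oo^T}q+qQ_0^{-1}\Pi+\frac{(o+qb(q))(o+qb(q))^T}{q(q+c)\beta(q)},\qquad b(q)=\sqrt n\,ZQ_0^{-1}\Pi e_1.\tag{17}$$

By (15), $\|b(q)\|^2\lesssim Y/(s\delta)$ and $\|qQ_0^{-1}\Pi\|\lesssim1/\delta$ on $\Omega$. Take $D=0$ and

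$$m=\beta(-c)\asymp H/s^2,\qquad b=b(-c),\qquad R=\operatorname{diag}(\sqrt n\,b_i),\qquad a=1+\frac1c\Big(\frac1{\beta(0)}-\frac1{\beta(-c)}\Big).$$

Then $\|b\|^2\lesssim m/\delta$. Cauchy's estimate for $1/\beta$ on $|q|\le\omega$ gives $|a-1|\lesssim1/(m\omega)\lesssim s$. By the choice of agent 1,

$$|R_{ii}|\lesssim\frac ns\sum_j\frac{|e_i^Tv_j||e_1^Tv_j|}{\lambda_j}\le\frac ns\sqrt{L^\dagger_{ii}L^\dagger_{11}}\le\frac Hs\lesssim sm .$$

Define $E$ by (7). The residues at $0$ and $-c$ cancel, so $E$ is holomorphic on $\Omega$. On the part of $\Omega$ where $|q|\ge\omega$, estimating each term separately gives

$$\|E\|\lesssim\frac s\omega+\frac1\delta+\frac s{|q|^2Y}+\frac1{m\omega^2}\lesssim\frac1\delta .$$

The maximum principle extends this bound to $|q|\le\omega$. By (7) and (17), $\Pi E\Pi$ vanishes at $q=0$. The Schwarz lemma then gives $\|\Pi E\Pi\|\lesssim|q|/(\delta\omega)\lesssim m|q|/\delta$.

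Thus (ii) holds with $B=C_1/\delta$ for an absolute constant $C_1\ge1$. Choose $c_1$ so small that $a\in[\frac12,2]$, $m\ge\max\{B,C_0\}$ and $\|R\|\le m/C_0$. Put $c_2=1/(C_0C_1)$. Finally, $mc\lesssim c_3$ and $mc^2\lesssim c_3^2\delta/\kappa$, so a small $c_3$ gives (iv). □

**Lemma 5.** *If $P$ satisfies Assumption 1 and is bipartite, the constants in Tuning B can be chosen so that Lemma 3 applies.*

**Proof of Lemma 5.** We take $B=10$ and $c_2=1/(10C_0)$. We then choose $c_1$ small, and $c_3$ small in terms of $c_1$.

Put $L'=\Sigma L\Sigma=I/2-L$ and $\varphi=\Sigma o$, so that $L\varphi=\varphi/2$. The plane spanned by $o,\varphi$ and its orthogonal complement $\mathcal V$ are invariant under $L$ and $\Sigma$.

*The plane.* With $z=q+\frac12$, the matrix of $Q$ in the basis $(o,\varphi)$ is

$$\begin{pmatrix}q^2&-\varepsilon qz\\-\varepsilon qz&z^2-(1-\varepsilon^2)(\frac12-c)^2\end{pmatrix}.\tag{18}$$

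Its determinant is $(1-\varepsilon^2)q^2(q+c)(\zeta-c)$, and its value at $q=0$ is $\operatorname{diag}(0,\xi/2)$. So (i) holds on the plane. Put

$$m=4(1-\varepsilon^2)(1-2c)/\varepsilon^2,\qquad R=2I+(2/\varepsilon)\Sigma .$$

Inverting (18) shows that, on the plane,

$$G=\frac{oo^T}q+\frac{rr^T}{mq}\Big(\frac1{q+c}-\frac1{\zeta-c}\Big).$$

This has the form (7) with

$$a=1-\frac1{m(1-c)},\qquad E=\frac{oo^T/(1-c)-ob^T-bo^T-qbb^T}{m(\zeta-c)} .$$

We have $\|b\|^2\le\|R\|^2\le2m$, $\|E\|\le10$ and $\|\Pi E\Pi\|\le4|q|$. This proves (ii). Since $m\asymp1/(c_1^2\delta)$, condition (iv) also holds.

*The complement.* On $\mathcal V$, the spectrum of $L$ lies in $[\delta,\frac12-\delta]$, and

$$Q=q^2M+qA+S,\qquad A=2L-\varepsilon(L\Sigma+\Sigma L),\qquad S=MLL'+\xi L .$$

The matrices $M$ and $LL'$ commute, and $|y^*(L\Sigma+\Sigma L)y|\le\sqrt{2/\delta}\,L_y$. Hence, on $\mathcal V$,

$$1.99L\preceq A\preceq2.01L,\qquad (\delta/5)I\preceq S\preceq0.51L,\qquad \eta_0M\preceq0.01L .$$

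A null vector $y$ of $Q$ satisfies $M_yq^2+A_yq+S_y=0$. If $q$ is not real, then $|\zeta|^2=1-(A_y-S_y)/M_y\le1-\delta$. If $q$ is real, then $\delta/6\le S_y/A_y\le-q\le A_y/M_y\le1.1$. This completes (i).

Let $D$ equal $G$ on $\mathcal V$ and zero on the plane. Since $D(\zeta)^*=D(\bar\zeta)$, it suffices to prove the inequalities in (iii) for $y=Dh$ with $h\in\mathcal V$. By (5),

$$h=Ny+\iota Ty,\qquad N=A-S-\eta M,\qquad T=S-|q|^2M,\qquad \iota=\zeta/q .$$

Here $1.47L\preceq N\preceq1.01I$ and $\operatorname{Re}\iota=\frac12-\frac{\eta}{2|q|^2}$. Direct expansion gives

$$T+S+\frac{TM^{-1}T}{|q|^2}=\frac{SM^{-1}S}{|q|^2}\succeq0,\qquad |q|^2M+TS^{-1}T-T=|q|^4MS^{-1}M\succeq0 .$$

Use the first relation to bound $T_y/2$ from below, and the second to bound $\eta T_y/(2|q|^2)$ from above. As $\|Ty\|/|q|=\|h-Ny\|/|\zeta|$, we get

$$\operatorname{Re}y^*h\ge N_y-\tfrac12(S_y+\eta M_y)-0.51\|h-Ny\|^2 .$$

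Since $\|h-Ny\|^2\le5\|h\|^2+\frac54\|Ny\|^2$, it follows that

$$\operatorname{Re}y^*h\ge L_y/4-3\|h\|^2\ge\|y\|^2/m-3\|h\|^2 .$$

Finally, let $m|q|^2\le1$. Then $T\succeq(\delta/10)I$. If $|q|\le\eta$, then $|\iota|T_y\ge2N_y$. If $|q|\ge\eta$, then $\operatorname{Re}\iota\ge-0.6|\iota|$. In both cases

$$|y^*h|=|N_y+\iota T_y|\ge|\iota|T_y/2 .$$

Hence $\|D\|\le21|q|/\delta\le m|q|$, which completes (iii). □

**Theorem 1.** *Under Assumptions 1 and 2, iteration (2) with Tuning A and any $s\in(0,c_1]$ has step-size ratio $\Phi\le1+Cs$ and time constant*

$$\tau\le C\Big(\frac1s\sqrt{\frac{\kappa H}\delta}+\frac H{s^2}\Big).$$

**Proof of Theorem 1.** Lemmas 3 and 4 give $\tau\le2C_0/c$. Substitute the value of $c$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $P$ is bipartite, iteration (2) with Tuning B has*

$$\tau\le C\big(\sqrt{\kappa/\delta}+1/\delta\big).$$

*(b) For arbitrary $P$, the network can run (2) with Tuning B for an auxiliary bipartite matrix, using $O(1)$ communication rounds per iteration, so that the same bound holds. If $n$ is odd, one agent runs two copies of the update.*

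*(c) With $O(\delta^{-1/2})$ rounds per iteration, the construction in (b) achieves $\tau\le C\sqrt\kappa$.*

**Proof of Theorem 2.** Part (a) follows from Lemmas 3 and 5.

For (b), first let $n$ be even. In a rooted spanning tree, take a deepest leaf. Pair it with a sibling if it has one, and otherwise with its parent. Delete the pair and repeat. The resulting pairs are joined by edge-disjoint paths of length at most two.

Let $U$ have one column $(e_i+e_j)/\sqrt2$ for each pair, and put $\bar P=U^TPU$. Then $\bar P$ fixes the all-ones vector. By interlacing, its other eigenvalues lie in $[\frac12,1-\delta]$. List the first members of the pairs before the second members, and set

$$W=\begin{pmatrix}0&\bar P\\\bar P&0\end{pmatrix}.$$

The matrix $(3I+W)/4$ is bipartite and has gap at least $\delta/4$.

A multiplication by $W$ takes five rounds. Partners exchange their entries, the network applies $P$ to two vectors that are constant on pairs, and partners average the results. Now apply (a).

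If $n$ is odd, agent 1 also simulates an agent $n+1$, and each of the two holds $f_1/2$. The minimizer is unchanged and $\kappa$ at most doubles. Use the Laplacian

$$\tfrac12(L\oplus0)+\tfrac18(e_1-e_{n+1})(e_1-e_{n+1})^T,$$

whose norm is at most $\frac12$. If $\bar y$ is the mean of $y_1,\dots,y_n$, then

$$\sum_{i\le n+1}(y_i-\bar y)^2\le3\sum_{i\le n}(y_i-\bar y)^2+2(y_{n+1}-y_1)^2 .$$

Thus the new gap is at least $\delta/8$, and the even case applies.

For (c), use Chebyshev gossip as in [13]. Replace $\bar P$ by a polynomial in $\bar P$ of degree $O(\delta^{-1/2})$ that equals $1$ at $1$ and has modulus at most $\frac12$ at the other eigenvalues. Then $(3I+W)/4$ has gap at least $1/8$, and (a) applies. □

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) If all step-sizes in (2) are equal, then $\tau\ge(\kappa-1)/2$ for every $K$.*

*(b) If $K\succeq0$ commutes with $P$ and $\kappa\ge15\sqrt n/\delta$, then $\tau\ge(\kappa-5)/5$ for all positive constant step-sizes.*

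**Proof of Theorem 3.** Take scalar quadratics with a common curvature $\lambda\in\{\mu,\psi\}$. Their linear terms can produce any initial error $\tilde z^0\perp o$.

In (a), the average error is multiplied by $1-\alpha_1\lambda$ at each iteration. One of the two factors has modulus at least $(\kappa-1)/(\kappa+1)$, which gives the bound.

In (b), let $\bar\alpha$ be the mean step-size. For $\lambda=\psi$, the $2n\times2n$ iteration matrix has trace $2\operatorname{tr}P-n\psi\bar\alpha$. If $\psi\bar\alpha>4$, some eigenvalue has modulus above $1$. Its eigenvector has $\tilde z\perp o$, so $\tau=\infty$. We may therefore assume $\mu\bar\alpha\le4/\kappa$.

For $\lambda=\mu$ and real $q$, consider the symmetric matrix

$$X(q)=Z\Gamma^{-1}Z+LK+q\mu I .$$

For small $q<0$ we have $1_n^TX(q)1_n=q^2\sum_i\alpha_i^{-1}+qn\mu<0$. At $q=-5/\kappa$,

$$|q|\mu\operatorname{tr}(Z^{-1}\Gamma Z^{-1})\le|q|\mu\bar\alpha\Big(\frac1{q^2}+\frac n{(\delta-|q|)^2}\Big)\le\frac45+\frac{20n}{(\kappa\delta-5)^2}<1 .$$

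Since $LK\succeq0$, this shows $X(-5/\kappa)\succ0$. Hence $X(q)$ is singular for some $q\in(-5/\kappa,0)$. By Lemma 1 there is an eigenvalue in $(1-5/\kappa,1)$, which gives the bound. □

**Remark 2.** Theorem 2(c) has the optimal orders of [13,14] in both gradient evaluations and communication. However, the usual Chebyshev recursion is itself a momentum scheme for averaging. Theorems 1, 2(a) and 2(b) use no such recursion.

**Remark 3.** The step-sizes are nonidentical, but the agents do not choose them freely. Both tunings use $\mu$, $\psi$ and $\delta$, and Tuning A also uses $H$ and (3). We have not optimized the absolute constants or estimated the prefactor $C'$ in Lemma 2.

## 5. An Explicit Example

We report no numerical experiments, but the mechanism can be checked by hand. Take two agents with $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $f_i(x)=\mu x^2/2$. Use $M$ and $\hat K$ from Tuning B, with $\varepsilon$ and $c$ left free. By Lemma 1 and (18), the eigenvalues $1+q$ solve

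$$(1-\varepsilon^2)\,q(q+c)(q+1-c)+\nu(2q^2+q+\xi/2)+\nu^2q=0 .$$

- For $\varepsilon=0$, the left side has the factor $q+\nu$. This is the gradient descent eigenvalue $1-\alpha\mu$, whatever the value of $c$.
- For fixed $\varepsilon\in(0,1)$, put $c=\varepsilon\sqrt\nu/2$ and $q=\sqrt\nu\,y$. After division by $\nu$, the equation tends to $(1-\varepsilon^2)y(y+\varepsilon/2)+\varepsilon^2/4=0$ as $\nu\to0$. Both roots have real part $-\varepsilon/4$, and the third eigenvalue tends to $0$. The spectral radius is therefore $1-(\varepsilon/4+o(1))\sqrt{\alpha\mu}$.

## 6. Conclusions

For smooth, strongly convex local functions and $P\succeq I/2$, UGNH can be accelerated with both momentum terms removed. Two constant step-sizes and a suitable matrix $K$ give a time constant of order $\sqrt\kappa$ on every connected undirected network. With a bounded number of rounds per iteration, they give the optimal order $\sqrt{\kappa/\delta}$ when $\kappa\delta\ge1$. Identical step-sizes and the usual choices of $K$ cannot do so.

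Three questions remain open: whether the optimal order is attainable on every network with its original weight matrix, how large the transients can be, and whether the tuning can be found from local information.

## References

1. Lü, Y.; Xiong, H.; Zhou, H.; Guan, X. A distributed optimization accelerated algorithm with uncoordinated time-varying step-sizes in an undirected network. *Mathematics* **2022**, *10*, 357.
2. Shi, W.; Ling, Q.; Wu, G.; Yin, W. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.* **2015**, *25*, 944–966.
3. Qu, G.; Li, N. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.* **2018**, *5*, 1245–1260.
4. Nedić, A.; Olshevsky, A.; Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.* **2017**, *27*, 2597–2633.
5. Jakovetić, D. A unification and generalization of exact distributed first-order methods. *IEEE Trans. Signal Inf. Process. Netw.* **2019**, *5*, 31–46.
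6. Xu, J.; Zhu, S.; Soh, Y.C.; Xie, L. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In Proceedings of the IEEE Conference on Decision and Control, 2015; pp. 2055–2060.
7. Nedić, A.; Olshevsky, A.; Shi, W.; Uribe, C.A. Geometrically convergent distributed optimization with uncoordinated step-sizes. arXiv:1609.05877.
8. Malaspina, G.; Jakovetić, D.; Krejić, N. Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes. arXiv:2007.08837.
9. Xin, R.; Khan, U.A. Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking. arXiv:1808.02942.
10. Tian, Q.; Chai, L.; Xu, J. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.
11. Sundararajan, A.; Van Scoy, B.; Lessard, L. A canonical form for first-order distributed optimization algorithms. arXiv:1809.08709.
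12. Chen, Z.; Wang, Z.; Wang, Y. Accelerating optimization and machine learning through decentralization. arXiv:2604.19518.
13. Scaman, K.; Bach, F.; Bubeck, S.; Lee, Y.T.; Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In Proceedings of the International Conference on Machine Learning, 2017.
14. Kovalev, D.; Salim, A.; Richtárik, P. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. arXiv:2006.11773.
15. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM* **2025**, *72*.
16. Liu, K.; Ye, Y. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.
17. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
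18. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
19. Boczar, R.; Lessard, L.; Recht, B. Exponential convergence bounds using integral quadratic constraints. In Proceedings of the IEEE Conference on Decision and Control, 2015.
20. Nesterov, Y. *Introductory Lectures on Convex Optimization: A Basic Course*; Kluwer: Boston, MA, USA, 2004.
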